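# The Price of a Square Root in Learning Arithmetic Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Volkovich showed that a proper learner for sums of two products of linear forms must compute square roots. We ask how much larger the hypothesis has to be if the learner does not compute them, and how much a single square root can shorten a formula. We prove the following.

1. An explicit real polynomial has multilinear formula size $\Theta(n)$ over $\mathbb C$ and $\Theta(n^2)$ over $\mathbb R$. No larger gap is possible. The same separation holds for every quadratic extension in characteristic other than two.
2. For general formulas the gap is still unbounded.
3. Volkovich's class can be learned without square roots by multilinear formulas of size $6n^2$. Any learner whose multilinear hypotheses have size below $n^2/6$ must compute square roots.

The main tool is an arithmetic analogue of Khrapchenko's theorem that allows cancellations. It also shows that divide and conquer is an exactly optimal set-multilinear formula for a product of $2^k$ matrices of order two.

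## 1 Introduction

A polynomial with coefficients in a field $\mathbb F$ may have a short formula whose constants lie outside $\mathbb F$. A learner faces a similar situation when the constants lie in $\mathbb F$ but are hard to find. In this paper we measure the cost of doing without one such constant, a square root.

### 1.1 Arithmetic Formulas

A *formula* is a binary tree with gates $+,\times$ and with leaves labelled by variables or field elements. Its *size* is its number of leaves. We never restrict the depth. A formula is *multilinear* if the two inputs of each product gate have no variable in common.

Suppose the variables are divided into blocks. In a *set-multilinear* formula, each leaf is a homogeneous linear form, possibly zero, in one block. The inputs of a sum gate involve the same set of blocks, and the inputs of a product gate involve disjoint sets.

### 1.2 Exact Learning and Square Roots

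An *exact learner* identifies a target polynomial using membership and equivalence queries. Let $\mathcal C$ be the class of polynomials
$$\prod_{j=1}^d L_j(X_j)+\prod_{j=1}^d L'_j(X_j),$$
where $X_1,\dots,X_d$ is a given partition of the $n$ variables and the $L_j,L'_j$ are affine forms. These are the set-multilinear $\Sigma\Pi\Sigma(2)$ circuits of [Vol15].

Theorem 5 of [Vol15] says that a learner for $\mathcal C$ must extract square roots if its hypotheses are polynomial-size multilinear depth-4 circuits of constant top fan-in. This obstructs deterministic learning, since no efficient deterministic square root algorithm is known for general prime fields. The proof uses, for $\alpha^2=\beta$, the polynomial
$$P_n=\prod_{j=1}^n(x_j+\alpha)+\prod_{j=1}^n(x_j-\alpha),$$
whose coefficients depend only on $\beta$. We also use its homogenization in the blocks $z_j=(x_j,y_j)$:
$$\hat P_n=\prod_{j=1}^n(x_j+\alpha y_j)+\prod_{j=1}^n(x_j-\alpha y_j).$$
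For $\beta=-1$, this is twice the real part of a product of $n$ complex numbers.

### 1.3 Field Extensions

A circuit over a quadratic extension $\mathbb F(\alpha)$ can be simulated over $\mathbb F$ at a constant-factor cost, by storing two coordinates per gate. This simulation reuses values, which a formula cannot do. For formulas, interpolation gives a simulation of quadratic size (Lemma 4.2). The question is whether this loss is necessary.

### 1.4 Our Results

Except in Theorem 3, we assume that $\operatorname{char}\mathbb F\neq2$. Our main result is that the quadratic loss is necessary for multilinear formulas.

**Theorem 1.** *Let $\beta$ be a non-square in $\mathbb F$. Over $\mathbb F(\alpha)$, the polynomial $P_n$ has a multilinear formula of size $4n$, and $\hat P_n$ has a set-multilinear formula of size $2n$. Over $\mathbb F$:*

1. *The multilinear formula size of $P_n$ lies between $n^2/6$ and $6n^2$.*
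2. *The set-multilinear formula size of $\hat P_n$ is at least $n^2$, and is exactly $n^2$ if $|\mathbb F|\ge n$.*

For general formulas we obtain an unbounded gap, although we do not determine its order.

**Theorem 2.** *Let $\beta$ be a non-square in $\mathbb F$. Every formula over $\mathbb F$ for $P_n$ has size $\Omega(n\sqrt{\log\log n})$.*

Theorem 1 comes from a general inequality. Consider a set-multilinear polynomial in $n$ blocks of two variables. Call it *nonsingular* if it remains a nonzero polynomial whenever fewer than $n$ blocks are set to nonzero vectors of $\mathbb F^2$.

**Theorem 3.** *Let $\mathbb F$ be any field. If a set-multilinear formula computes a nonsingular polynomial and has $r_j$ leaves in block $j$, then*
$$\sum_{j=1}^n\frac1{r_j}\le1 .$$
*In particular, its size is at least $n^2$. Consequently, every set-multilinear formula for the $(1,1)$ entry of a product of $n$ generic $2\times2$ matrices has size at least $n^2$. This is attained when $n$ is a power of two.*

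Our proofs recover $\pm\alpha$ from any formula that is too small, so they apply to learners. Below, "hypotheses" includes both the equivalence queries and the output.

**Theorem 4.** *Let $\mathcal A$ be an exact learner for $\mathcal C$ whose hypotheses on $n$-variate targets are formulas of size at most $h(n)$. Suppose that either*

1. *the hypotheses are multilinear and $h(n)<n^2/6$ for some $n$, or*
2. *$h(n)=o(n\sqrt{\log\log n})$.*

*Then a square root of any square in $\mathbb F$ can be computed by one run of $\mathcal A$ on a target with $O(1)$ variables. The reduction is deterministic. It uses $O(1)$ field operations per query and $O(1)$ more at the end, with constants depending only on $h$.*

The first condition is tight up to the constant.

**Theorem 5.** *Let $|\mathbb F|>2n^2$. There is a deterministic learner for $\mathcal C$ that outputs a multilinear formula of size at most $6n^2$. It uses only $\operatorname{poly}(n)$ membership queries, field operations and zero tests.*

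### 1.5 Techniques

#### 1.5.1 From Small Formulas to Restrictions

To make $\hat P_n$ vanish while leaving a block free, one must set some block to a vector $(u,v)$ with $u/v=\pm\alpha$. So it suffices to make a small formula vanish, with a block left free, using only field operations on its constants.

A product vanishes once one factor does. A sum requires both summands to vanish, and the blocks spent on the first summand may be the ones most useful for the second. We handle this by assigning each block a weight that records how often it will be needed later. With the right potential function, the induction loses nothing at either kind of gate.

#### 1.5.2 From Restrictions to Functionals

A general formula may contain factors such as $x_j^2-\beta$, which have no zero in $\mathbb F$. We therefore apply linear functionals to the variables in place of substitutions. To use them, we first find many variables on which the formula expands into few products of univariate polynomials.

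### 1.6 Related Work

The polynomial $P_n$, and the idea of presenting it to a learner, are from [Vol15]. That paper also remarks that its method should extend to read-twice formulas. Its theorem allows any polynomial size but bounds the depth and top fan-in. Theorem 4 bounds the size and allows any depth and fan-in.

Hrubeš and Yehudayoff [HY11] studied computation over ring extensions, and gave upper bounds on the cost of removing a low-dimensional extension. Dependence on the field is known at depth three. The closest example is Reznick's [Rez13, Example 1.1]: $(x+\sqrt2y)^d+(x-\sqrt2y)^d$ needs $d$ powers of linear forms over any subfield of $\mathbb C$ not containing $\sqrt2$. See also [GR00] for depth three over small finite fields.

At unrestricted depth, we know of no earlier superconstant gap between a field and a quadratic extension. The usual measures cannot detect one, because transcendence degree [Kal85], partial derivative rank [Raz09] and the dimension of the singular locus [CKSV22] do not change under algebraic extension.

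For products of $2\times2$ matrices, Nisan and Wigderson [NW97] and Chillara, Limaye and Srinivasan [CLS19] proved size–depth tradeoffs. The latter bound is $2^{\Omega(\Delta n^{1/\Delta})}$ for multilinear formulas of product-depth $\Delta\le\log n$. It does not determine the exponent at logarithmic depth.

The monomials of $\hat P_n$ correspond to strings of even weight, so Khrapchenko's theorem [Khr71] gives the bound $n^2$ when there are no cancellations. With cancellations that bound fails over $\mathbb F(\alpha)$. Our proof is instead a form of the substitution method [Pan66], and uses a standard inequality for parallel sums [AD69]. The plan of Section 5, restricting a formula until its tree becomes simple, goes back to Hodes and Specker [HS68] and Pudlák [Pud84]. Our upper bounds use standard ideas: Ben-Or's interpolation (see [SW01]) and the automaton learning method of [BBB+00].

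### 1.7 Organization

Section 2 collects basic facts. Sections 3, 4 and 5 prove Theorems 3, 1 and 2, respectively. Section 6 proves Theorems 4 and 5, and Section 7 lists open questions.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. When we say that something *can be computed from* a formula, we mean deterministically, with a number of field operations and zero tests bounded in terms of its size alone. We assume that distinct field elements can be listed.

**Definition 2.1.** *Let $V$ index blocks of two variables. A* restriction *of $S\subseteq V$ assigns a nonzero vector of $\mathbb F^2$ to each block in $S$. It is* proper *if $S\ne V$. It* annihilates *a polynomial if the restricted polynomial is identically zero.*

**Fact 2.2.** *Let $\Phi$ be a set-multilinear formula on the blocks $V$.*

1. *Some restriction of all of $V$ annihilates $\Phi$.*
2. *A proper restriction of $S$ turns $\Phi$ into a set-multilinear formula on $V\setminus S$, with the same number of leaves in each remaining block.*

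*Proof.* For the first part, fix all blocks but one arbitrarily. What remains is a linear form in two variables, which has a nonzero root. For the second part, a maximal subformula whose blocks all lie in $S$ becomes a scalar, and its parent is a product gate. Absorb the scalar into the linear forms of the other factor. ∎

**Lemma 2.3.** *Let $\beta\ne0$. If a proper restriction $z_j=(u_j,v_j)$, $j\in S$, annihilates $\hat P_n$, then some $j\in S$ has $v_j\ne0$ and $(u_j/v_j)^2=\beta$.*

*Proof.* Over $\mathbb F(\alpha)$ the restricted polynomial is
$$c_+\prod_{j\notin S}(x_j+\alpha y_j)+c_-\prod_{j\notin S}(x_j-\alpha y_j),\qquad c_\pm=\prod_{j\in S}(u_j\pm\alpha v_j).$$
The two products are linearly independent, since $S\ne[n]$ and $\alpha\ne-\alpha$. Hence $c_+=0$, so $u_j+\alpha v_j=0$ for some $j$. As $(u_j,v_j)\neq(0,0)$, we have $v_j\ne0$. ∎

**Fact 2.4.** *For a vector $u$ of positive reals, let $H(u)=(\sum_j1/u_j)^{-1}$. Then $H(u+v)\ge H(u)+H(v)$, and $H(cu)=cH(u)$ for $c>0$.*

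*Proof.* By Cauchy–Schwarz, $H(u)=\min\{\sum_j\lambda_j^2u_j:\sum_j\lambda_j=1\}$. This is a minimum of linear functions of $u$. ∎

**Lemma 2.5.** *Let $X_1,\dots,X_d$ partition $n$ variables. Let $D_j$ be a matrix with at most two rows and two columns, whose entries are affine forms in $X_j$. Each entry of $D_1\cdots D_d$ has a multilinear formula of size at most $6n^2$.*

*Proof.* Split the product in the middle and recurse. Each half is used at most twice, so $D_j$ contributes at most $2^{\lceil\log_2d\rceil}<2d$ affine forms. Each form has size at most $3|X_j|$. ∎

By [Vol15, Lemma 5.4], or by diagonalizing,
$$P_n=2\left[\prod_{j=1}^n\begin{pmatrix}x_j&1\\ \beta&x_j\end{pmatrix}\right]_{1,1}.\tag{1}$$

## 3 From Small Formulas to Restrictions

In this section we prove Theorem 3. For a set-multilinear formula $\Phi$ on blocks of two variables, let $r_j(\Phi)$ be its number of leaves in block $j$.

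> **Input:** $\Phi$ on blocks $V$, and reals $b_j>0$ with $\sum_{j\in V}1/(r_j(\Phi)+b_j)\ge1$.
> **Output:** a restriction that annihilates $\Phi$.
>
> 1. If $\Phi=\Phi_1+\Phi_2$, recurse on $\Phi_1$ with weights $r_j(\Phi_2)+b_j$. Apply the resulting restriction to $\Phi_2$, and recurse on it with weights $b_j$. Return the union of the two restrictions.
> 2. If $\Phi=\Phi_A\times\Phi_B$, with block sets $A$ and $B$, put $p=\sum_{j\in A}1/b_j$ and $q=\sum_{j\in B}1/b_j$. Name the factors so that $\sum_{j\in A}1/(r_j(\Phi)+b_j)\ge p/(p+q)$.
>    - (a) If $q\ge1$, annihilate $\Phi_A$ by restricting all of $A$.
>    - (b) If $q<1$, recurse on $\Phi_A$ with weights $(1-q)b_j$.

**Algorithm 1:** Annihilating a set-multilinear formula

**Lemma 3.1.** *Suppose that $b_j>0$ and $\sum_{j\in V}1/(r_j(\Phi)+b_j)\ge1$. Then Algorithm 1 annihilates $\Phi$ by restricting a set $S$ with*
$$\sum_{j\in V\setminus S}\frac1{b_j}\ge1 .$$
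*In particular, the restriction is proper.*

*Proof.* We use induction on the size. A single leaf cannot satisfy the hypothesis, since $1/(1+b_j)<1$.

Let $\Phi=\Phi_1+\Phi_2$. The hypothesis for $\Phi$ is exactly the hypothesis for $\Phi_1$ with weights $r_j(\Phi_2)+b_j$. So the first call annihilates $\Phi_1$ by restricting a set $S_1$ with
$$\sum_{j\in V\setminus S_1}\frac1{r_j(\Phi_2)+b_j}\ge1 .$$
By Fact 2.2, this is the hypothesis for the restricted $\Phi_2$ with weights $b_j$. The second call annihilates it and gives the required inequality.

Let $\Phi=\Phi_A\times\Phi_B$, and write $r_j=r_j(\Phi)$. The naming in Step 2 is possible because $p/(p+q)+q/(p+q)=1$. If $q\ge1$, then $S=A$ works by Fact 2.2.

Suppose that $q<1$. Regard $r$ and $b$ as vectors indexed by $A$. Then $H(r+b)\le1+q/p$ and $H(b)=1/p$. Fact 2.4 gives
$$H\bigl(r+(1-q)b\bigr)\le H(r+b)-qH(b)\le1 .$$
This is the hypothesis for $\Phi_A$ with weights $(1-q)b_j$. The recursive call therefore annihilates $\Phi_A$, and hence $\Phi$, by restricting some $S\subseteq A$ with $\sum_{j\in A\setminus S}1/b_j\ge1-q$. The blocks of $B$ contribute the remaining $q$. ∎

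**Corollary 3.2.** *If $\sum_j1/r_j(\Phi)>1$, then a proper restriction annihilating $\Phi$ can be computed from $\Phi$. This applies whenever $\Phi$ has $n$ blocks and size less than $n^2$.*

*Proof.* Apply Lemma 3.1 with all $b_j$ equal to a sufficiently small positive rational. The second statement follows from $(\sum_j r_j)(\sum_j1/r_j)\ge n^2$. ∎

*Proof of Theorem 3.* The inequality and the size bound follow from Corollary 3.2.

Now take a set-multilinear formula for the matrix product, with one block per matrix. Pass to the rational function field $\mathbb F(t)$, and substitute
$$\begin{pmatrix}x_j&y_j\\ ty_j&x_j\end{pmatrix}$$
for the $j$-th matrix. This gives a set-multilinear formula of the same size on blocks of two variables. Since $t$ is a non-square, the matrices of this shape form a field. After any proper restriction, we can therefore choose the free blocks so that the product is the identity. Thus its $(1,1)$ entry is nonsingular over $\mathbb F(t)$, and the size is at least $n^2$.

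For $n=2^k$, repeated splitting in the middle uses exactly $4^k=n^2$ leaves. ∎

## 4 From Multilinear Formulas to Square Roots

In this section we prove Theorem 1. Making a multilinear formula set-multilinear can add many leaves. A random restriction removes all but a linear number of them.

**Lemma 4.1.** *Let $\beta\neq0$. From a multilinear formula over $\mathbb F$ for $P_n$ of size $s<n^2/6$, a square root of $\beta$ in $\mathbb F$ can be computed.*

*Proof.* For a gate $v$, let $V(v)$ be the set of indices of variables below $v$, and let $f_v$ be its polynomial. At the root $V(v)=[n]$, since $P_n$ depends on every variable.

At each sum gate with children $v_1,v_2$, multiply $v_1$ by $\prod_{j\in V(v_2)\setminus V(v_1)}y_j$, and treat $v_2$ symmetrically. Call these monomials *paddings*. There are fewer than $2s$ of them. By induction, $v$ now computes
$$f_v(x_1/y_1,\dots,x_n/y_n)\prod_{j\in V(v)}y_j .$$
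The new formula computes $\hat P_n$. It is set-multilinear once scalar factors are absorbed into the leaves.

For $T\subseteq[n]$, set $z_j=(1,0)$ for all $j\notin T$. The output becomes $\hat P_{|T|}$ on the blocks $T$, which is nonzero. Every padding that involves an index outside $T$ becomes zero. Remove these using $0\cdot g=0$ and $0+g=g$, and absorb scalars.

If $T\ne\emptyset$, the result is a set-multilinear formula for $\hat P_{|T|}$ of size at most $s_T$. Here $s_T$ counts the original leaves $x_j$ with $j\in T$, together with the leaves of the paddings whose indices all lie in $T$.

Choose $T$ uniformly at random. A padding of degree $d$ contributes $d2^{-d}\le1/2$ in expectation. Hence
$$\mathbb E[s_T]\le\frac s2+2s\cdot\frac12=\frac{3s}2<\frac{n^2}4\le\mathbb E\bigl[|T|^2\bigr].$$
So some $T$, necessarily nonempty, has $s_T<|T|^2$. Find it by exhaustive search, and apply Corollary 3.2 and Lemma 2.3. ∎

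*Proof of Theorem 1.* The formulas over $\mathbb F(\alpha)$ are the defining expressions. Part 1 follows from Lemma 4.1, and from Lemma 2.5 applied to (1).

For Part 2, Lemma 2.3 shows that $\hat P_n$ is nonsingular over $\mathbb F$, so Theorem 3 gives the lower bound. For the upper bound, take distinct $t_1,\dots,t_n\in\mathbb F$, with Lagrange polynomials $\Lambda_1,\dots,\Lambda_n$. Interpolating $\prod_{j<n}(x_j+ty_j)$ in $t$ gives
$$\hat P_n=\sum_{i=1}^n\Bigl[\Lambda_i(\alpha)(x_n+\alpha y_n)+\Lambda_i(-\alpha)(x_n-\alpha y_n)\Bigr]\prod_{j<n}(x_j+t_iy_j).$$
Each bracket is invariant under $\alpha\mapsto-\alpha$, so it is a linear form over $\mathbb F$. This formula has $n^2$ leaves. ∎

The same interpolation shows that, over an infinite field, no polynomial has a gap larger than quadratic.

**Lemma 4.2.** *Let $\beta$ be a non-square. If $f\in\mathbb F[x_1,\dots,x_n]$ has a formula of size $s<|\mathbb F|$ over $\mathbb F(\alpha)$, then it has one of size at most $(s+1)^2$ over $\mathbb F$. Multilinearity is preserved.*

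*Proof.* Replace each constant $a+b\alpha$ by $a+bt$. The resulting polynomial $G(\bar x,t)$ has degree at most $s$ in $t$. For distinct $t_0,\dots,t_s\in\mathbb F$ with Lagrange polynomials $\Lambda_i$, we get $f=\sum_i\Lambda_i(\alpha)G(\bar x,t_i)$. Each $G(\bar x,t_i)$ has a formula over $\mathbb F$ of the original shape. Now apply the $\mathbb F$-linear map $a+b\alpha\mapsto a$ to the coefficients of both sides. ∎

## 5 From General Formulas to Square Roots

In this section we prove Theorem 2, beginning with a lemma about trees.

Consider a rooted binary tree in which some leaves are labelled by elements of a set $Z$. A gate *contains* $j$ if $j$ labels a leaf of its subtree. For $Y\subseteq Z$, a gate is *$Y$-mixed* if it contains at least two elements of $Y$. "Minimal" and "maximal" refer to inclusion of subtrees.

Fix $m\ge2$, and define $N_0=m$ and $N_k=(4k^4N_{k-1})^{km}$.

**Lemma 5.1.** *Suppose that $|Z|\ge N_k$ and each element of $Z$ labels at most $k$ leaves. Then there is $Y\subseteq Z$ of size $m$ with at most $k$ minimal $Y$-mixed gates.*

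*Proof.* We use induction on $k$. The case $k=0$ is trivial. For $k\ge1$, we may assume that every element labels a leaf: attach the missing ones above the root, which preserves all existing minimal mixed gates.

Put $D=(2k+1)N_{k-1}$. A *side subtree* of a root-to-leaf path is a subtree whose root is off the path and has its parent on the path.

*Case 1: some path has at least $kD$ side subtrees containing elements of $Z$.* Each element occurs in at most $k$ of them. So we can greedily choose $D$ distinct elements $j$ and distinct side subtrees $R_j$, with $j$ occurring in $R_j$. Join distinct chosen elements $i,j$ if $i$ occurs in $R_j$ or $j$ occurs in $R_i$. This graph has at most $kD$ edges. By Turán's theorem, it has an independent set $Z'$ of size $D/(2k+1)=N_{k-1}$.

Keep only the labels in $Z'$. For each $j\in Z'$, temporarily erase the label $j$ inside $R_j$. Each element now labels at most $k-1$ leaves. By induction, there is $Y\subseteq Z'$ of size $m$ with at most $k-1$ minimal mixed gates.

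Restore the erased labels. By independence, no gate inside $R_j$ is mixed, for $j\in Z'$. The other side subtrees are unchanged. The path itself holds at most one minimal mixed gate, so there are at most $k$ in total.

*Case 2: there is no such path.* Put $Q=k^3D$, so that $N_k\ge(Q+1)^{km}$. We construct sets $Z=Z_0\supset Z_1\supset\dots\supset Z_m$ with $|Z_i|\ge|Z_{i-1}|/(Q+1)^k$, and elements $j_i\in Z_{i-1}\setminus Z_i$.

At step $i\le m$ we have $|Z_{i-1}|\ge(Q+1)^k>k$. Call a gate *heavy* if it contains at least $|Z_{i-1}|/k$ elements of $Z_{i-1}$, and *light* otherwise. The root is heavy and the leaves are light. Minimal heavy gates have disjoint subtrees, and at most $k|Z_{i-1}|$ leaves have labels in $Z_{i-1}$. So there are at most $k^2$ minimal heavy gates.

Take a root-to-leaf path through each of them. A maximal light gate is either the root of a side subtree of one of these paths, or the gate directly after the minimal heavy gate on one of them. Hence at most $k^2\cdot kD=Q$ maximal light gates contain elements of $Z$.

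Each element of $Z_{i-1}$ occurs in a nonempty set of at most $k$ of these gates. There are at most $(Q+1)^k$ such sets. Let $G_i$ be the most frequent one, and let $Z_i$ consist of the elements whose set is exactly $G_i$. The gates of $G_i$ are light, so together they miss some $j_i\in Z_{i-1}$. This completes step $i$.

Let $Y=\{j_1,\dots,j_m\}$. Suppose that a gate $v$ contains $j_i$ and $j_l$ with $i<l$. Since $j_l\in Z_i$, a leaf labelled $j_l$ below $v$ also lies below some $u\in G_i$. The gate $u$ does not contain $j_i$, so $u$ lies below $v$. But $u$ contains all of $Z_i$, including $j_m$. Thus every mixed gate contains $j_m$. Minimal mixed gates have disjoint subtrees, so there are at most $k$ of them. ∎

**Lemma 5.2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$, uniformly in $\mathbb F$ and $\beta\ne0$. From any formula over $\mathbb F$ for $P_n$ of size $s\le cn\sqrt{\log\log n}$, a square root of $\beta$ in $\mathbb F$ can be computed.*

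*Proof.* Put $r=\lfloor2s/n\rfloor\ge2$ and $m=16^r$. At least $n/2$ variables occur at most $r$ times. Let $Z$ be the set of their indices.

For $k\le r$ we have $4k^4\le m\le N_{k-1}$, so $N_k\le N_{k-1}^{2rm}$. Hence $\log\log N_r=O(r^2)$. For small enough $c$ this gives $N_r\le n/2$. Take $Y$ from Lemma 5.1 with $k=r$, and set all variables outside $Y$ to zero.

Call a maximal unmixed gate an *atom* if it contains an element of $Y$. An atom computes a univariate polynomial, and each variable has at most $r$ atoms.

Treat the atoms as distinct indeterminates. For a mixed gate $v$, let $M(v)$ be the set of monomials in its expansion, together with $1$. Suppose the subtree of $v$ has $a$ atoms and $e$ minimal mixed gates. We claim that $|M(v)|\le(a+1)^e$. This follows by induction from three cases:

- If neither child is mixed, then $a=2$, $e=1$ and $|M(v)|\le3$.
- If exactly one child $v_1$ is mixed, the other is a constant or an atom. A constant gives $|M(v)|\le|M(v_1)|$. An atom gives $|M(v)|\le|M(v_1)|+1$, and increases $a$ by one.
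- If both children are mixed, then $|M(v)|\le|M(v_1)|\,|M(v_2)|$, and both $a$ and $e$ add.

The restricted formula is therefore a linear combination of at most $(rm+1)^r$ terms of the form $\prod_{j\in Y}q_j(x_j)$. Each $q_j$ is the product of a subset of the atoms of $x_j$, so it has at most $2^r$ possible values.

Now process $m-1$ of the indices $j\in Y$ in turn. Let $q$ be the most frequent value of $q_j$ among the surviving terms. Choose a linear functional $\lambda_j:\mathbb F[x_j]\to\mathbb F$ with
$$\lambda_j(q)=0,\qquad(\lambda_j(x_j),\lambda_j(1))\ne(0,0).$$
It exists because $1$ and $x_j$ are not both scalar multiples of $q$. (If no terms survive, use $q=0$.) Applying $\lambda_j$ in the variable $x_j$ removes at least a $2^{-r}$ fraction of the surviving terms. At the end, their number is at most
$$(rm+1)^r(1-2^{-r})^{m-1}\le\exp\bigl(4r^2-(16^r-1)/2^r\bigr)<1 .$$
So the resulting polynomial in the last variable is zero.

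Since $P_n$ is multilinear, applying $\lambda_j$ amounts to setting $z_j=(\lambda_j(x_j),\lambda_j(1))$ in $\hat P_n$. Setting $x_j=0$ amounts to setting $z_j=(0,1)$. We have thus found a proper restriction annihilating $\hat P_n$, and Lemma 2.3 gives the square root. ∎

Theorem 2 is the case in which $\beta$ has no square root in $\mathbb F$.

## 6 Learning With and Without Square Roots

We first prove Theorem 4. Fix an $n$, depending only on $h$, for which Lemma 4.1 or Lemma 5.2 applies to the hypotheses of $\mathcal A$. We may assume that $|\mathbb F|>h(n)$, since otherwise exhaustive search finds square roots.

> **Input:** a nonzero square $\beta\in\mathbb F$, and the learner $\mathcal A$.
> **Output:** a square root of $\beta$.
>
> 1. Fix $W\subseteq\mathbb F$ of size $h(n)+1$. Start $\mathcal A$ on $n$ variables, partitioned into singletons.
> 2. Answer membership queries by evaluating $P_n$ with (1).
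> 3. Answer an equivalence query by comparing the hypothesis with $P_n$ on $W^n$.
> 4. Apply Lemma 4.1 or Lemma 5.2 to the output of $\mathcal A$.

**Algorithm 2:** A square root from a learner with small hypotheses

*Proof of Theorem 4.* Since $\beta$ is a square, $P_n\in\mathcal C$. A hypothesis and $P_n$ both have individual degrees at most $h(n)$. So they are equal if they agree on $W^n$, and otherwise Step 3 finds a counterexample. All queries are therefore answered correctly, and $\mathcal A$ outputs a formula for $P_n$ of size at most $h(n)$. As $n$ is a constant, each answer and Step 4 take $O(1)$ field operations. ∎

For Theorem 5 we need a simple hitting set. Let $\bar a(t)=(t,t^2,\dots,t^n)$. Let $\mathcal H$ consist of the points $\bar a(t)$ and $\bar a(t)+e_i$, where $i\in[n]$ and $t$ ranges over $2n^2+1$ fixed field elements.

**Lemma 6.1.** *Let $J\subseteq[d]$, and let $g=c\prod_{j\in J}L_j(X_j)+c'\prod_{j\in J}L'_j(X_j)$. If $g$ vanishes on $\mathcal H$, then $g\equiv0$.*

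*Proof.* By changing $c$ and $c'$, we may assume that all the forms are nonzero. Their product along $\bar a(t)$ is a nonzero polynomial of degree at most $2n^2$. So none of them vanishes at some $\bar a=\bar a(t)\in\mathcal H$. Rescale them to equal $1$ there, adjusting $c$ and $c'$.

Then $g(\bar a)=0$ gives $c'=-c$. If $c\ne0$, the equations $g(\bar a+e_i)=0$ for $x_i\in X_j$ give $L_j=L'_j$. In either case $g\equiv0$. ∎

*Proof of Theorem 5.* Let $f$ be the target. If it vanishes on $\mathcal H$, output $0$.

For an assignment $p$ to $X_1,\dots,X_j$, let $f_p$ be the resulting polynomial. All these polynomials lie in the span of $\prod_{l>j}L_l$ and $\prod_{l>j}L'_l$. By Lemma 6.1, their linear dependencies can be found from their values on $\mathcal H$, using membership queries.

Let $B_0$ consist of the empty assignment. Given $B_{j-1}$, extend each of its members by assigning to $X_j$ the zero vector or a unit vector. Among these extensions, choose $B_j$ so that the polynomials $f_p$, $p\in B_j$, form a basis of the span of all the resulting polynomials. Then $|B_j|\le2$.

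Since $f$ is affine in $X_j$, for each $p\in B_{j-1}$ we have
$$f_p=f_{(p,0)}+\sum_{x_i\in X_j}x_i\bigl(f_{(p,e_i)}-f_{(p,0)}\bigr).$$
Expressing the right side in the chosen basis gives a matrix $D_j$ of affine forms in $X_j$ with
$$(f_p)_{p\in B_{j-1}}=D_j\,(f_p)_{p\in B_j}.$$
The final vector is a single known scalar, which we absorb into $D_d$. Then $f=D_1\cdots D_d$, and Lemma 2.5 constructs the required formula. ∎

## 7 Discussion & Open Questions

For multilinear formulas, the cost of avoiding a square root is quadratic, both when changing fields and when learning $\mathcal C$. For general formulas we have shown only that the real formula size of $\operatorname{Re}\prod_j(x_j+\mathrm i)$ lies between $\Omega(n\sqrt{\log\log n})$ and $O(n^2)$. Is it $\Theta(n^2)$? Algorithm 1 does not extend directly, because a gate of a general formula need not have a real zero.

A second question concerns many square roots. Lemma 4.2 removes them one at a time, squaring the size at each step. Is there a family of rational polynomials with polynomial-size multilinear formulas over $\overline{\mathbb Q}$ but not over $\mathbb Q$?

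## References

[AD69] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26, 1969.

[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 2000.

[CKSV22] P. Chatterjee, M. Kumar, A. She, and B. L. Volk. Quadratic lower bounds for algebraic branching programs and formulas. *Computational Complexity*, 31, 2022. arXiv:1911.11793.

[CLS19] S. Chillara, N. Limaye, and S. Srinivasan. Small-depth multilinear formula lower bounds for iterated matrix multiplication, with applications. *SIAM J. Comput.*, 48(1), 2019. arXiv:1710.05481.

[GR00] D. Grigoriev and A. Razborov. Exponential lower bounds for depth 3 arithmetic circuits in algebras of functions over finite fields. *Appl. Algebra Engrg. Comm. Comput.*, 10(6), 2000.

[HS68] L. Hodes and E. Specker. Lengths of formulas and elimination of quantifiers I. In *Contributions to Mathematical Logic*, North-Holland, 1968.

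[HY11] P. Hrubeš and A. Yehudayoff. Arithmetic complexity in ring extensions. *Theory of Computing*, 7:119–129, 2011.

[Kal85] K. Kalorkoti. A lower bound for the formula size of rational functions. *SIAM J. Comput.*, 14(3), 1985.

[Khr71] V. M. Khrapchenko. Complexity of the realization of a linear function in the class of Π-circuits. *Math. Notes*, 9, 1971.

[NW97] N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6(3), 1997.

[Pan66] V. Ya. Pan. Methods of computing values of polynomials. *Russian Math. Surveys*, 21(1), 1966.

[Pud84] P. Pudlák. Bounds for Hodes–Specker theorem. In *Logic and Machines*, LNCS 171, 1984.

[Raz09] R. Raz. Multi-linear formulas for permanent and determinant are of super-polynomial size. *J. ACM*, 56(2), 2009.

[Rez13] B. Reznick. On the length of binary forms. In *Quadratic and Higher Degree Forms*, Springer, 2013. arXiv:1007.5485.

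[SW01] A. Shpilka and A. Wigderson. Depth-3 arithmetic circuits over fields of characteristic zero. *Computational Complexity*, 10(1), 2001.

[Vol15] I. Volkovich. A guide to learning arithmetic circuits. *Electronic Colloquium on Computational Complexity*, Report No. 115, 2015.
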